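\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\USW}{\mathrm{USW}}
\newcommand{\ESW}{\mathrm{ESW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoC}{\mathrm{PoC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\kmin}{\underline{k}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\khi}{\overline{\kappa}}

\begin{document}
\title{The Price of Cardinality for Indivisible Goods\\ When the Cap Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of cardinality of Lam, Li and Sun measures the welfare lost when $m$ indivisible goods are divided among $n$ agents who may each receive at most $k$ of them. We study what happens when the goods must be allocated \emph{before} the cap $k\ge m/n$ is known, and each agent later keeps her $k$ best goods and forfeits the rest. Utilities are additive and normalized. We show that a single allocation meets the utilitarian price of cardinality for all caps at once up to a factor of $\varphi=(1+\sqrt5)/2$, and that no smaller constant is possible. If the benchmark is instead the optimum of the given instance under each cap, the optimal worst-case factor is $(1+o(1))\ln K/\ln\ln K$ as $K=m/\lceil m/n\rceil$ grows. For egalitarian welfare and $m\ge n\ge3$, the corresponding factor is exactly $\sqrt{(m-n+1)/\lceil m/n\rceil}$. When the goods form several categories with separate caps, the optimal constant rises from $\varphi$ to a value between $5/3$ and $4$, and the logarithmic bound holds with the largest $K$ of any category.
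\end{abstract}

\section{Introduction}

A limit on the number of items per recipient is often settled later than the allocation itself. A department may match PhD applicants to supervisors before it learns how many students each supervisor will be funded for. A university may let students register for courses in phases, raising the credit limit from one phase to the next without taking any seat back. In such cases, one assignment has to serve for many values of the limit.

Lam, Li and Sun \cite{LLS} quantified the cost of a \emph{known} limit. Their \emph{price of cardinality} is the worst-case ratio between the optimal welfare and the best welfare attainable when nobody receives more than $k$ items. For $m$ items and utilitarian welfare, they showed that it is at most $\frac12\big(1+\sqrt{1+(m-1)/k}\big)$, with equality under a divisibility condition. This curve is meant to help a decision maker choose $k$, but its points are attained by different allocations, and an allocation that is optimal for one cap can be very poor for another. For example, let $n=m$, let agent~1 value $m-1$ items at $\frac1{m-1}$ each, and let the other agents value all items at $\frac1m$ each. The optimal allocation gives $m-1$ items to agent~1. If a cap of $1$ is then announced, only about $\frac2m$ of the welfare survives, although almost all of it could have been kept. This raises the following question.

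\begin{quote}
\emph{Can one allocation, fixed before the cap is known, do well under every cap if each agent simply keeps her best items up to the cap?}
\end{quote}

There are two natural benchmarks. We may ask the allocation to match the guarantee that the price of cardinality gives for each cap. More ambitiously, we may ask it to compete with the best allocation of the same instance under each cap. We call the optimal worst-case factor for the second benchmark the \emph{price of obliviousness}.

\subsection{Our Contribution}

As in \cite{LLS}, utilities are additive and normalized, and we consider only caps that are large enough for all items to be allocated.

\paragraph{Single category.}
Let $\OPT$ be the unconstrained optimal utilitarian welfare. For every $\beta\in(0,1)$, we construct one deterministic allocation whose welfare under the cap $k$ is at least
\[
\min\Big\{\beta,\;2\sqrt{(1-\beta)k/m}\Big\}\cdot\OPT\qquad\text{for all }k\ge m/n.
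\]
The envelope of these guarantees is the bound of \cite{LLS}, with $m$ in place of $m-1$. The choice $\beta=1/\varphi$, where $\varphi$ is the golden ratio, is within a factor $\varphi$ of the price of cardinality for all caps simultaneously, and this constant is optimal (Theorem~\ref{thm:golden}).

For the second benchmark no constant suffices. The utilitarian price of obliviousness is $(1+o(1))\frac{\ln K}{\ln\ln K}$ as $K=m/\lceil m/n\rceil\to\infty$ (Theorem~\ref{thm:log}). For $m\ge n\ge3$, the egalitarian price of obliviousness is exactly $\sqrt{(m-n+1)/\lceil m/n\rceil}$ (Theorem~\ref{thm:egal}).

\paragraph{Multiple categories.}
Suppose that category $j$ has $m_j$ items and its own unknown cap, and order the numbers $K_j=m_j/\lceil m_j/n\rceil$ decreasingly. One allocation still meets the utilitarian price of cardinality for all cap vectors up to a constant. The best such constant lies in $[5/3,4]$, so it exceeds $\varphi$ (Theorem~\ref{thm:multi}). The utilitarian price of obliviousness is $(1+o(1))\frac{\ln K_1}{\ln\ln K_1}$, regardless of the number of categories (Proposition~\ref{prop:multi}). The egalitarian price of obliviousness is at most $\sqrt{K_1K_2}$, with equality if $n\ge3$ and at least $n-1$ items lie outside the first two categories (Theorem~\ref{thm:multiegal}).

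\subsection{Related Work}

The price of fairness was introduced by Bertsimas et al.\ \cite{BFT} and Caragiannis et al.\ \cite{CKKK}. Bei et al.\ \cite{BLMS} showed that balanced allocations have price $\Theta(\sqrt n)$, and Lam et al.\ \cite{LLS} refined this result to arbitrary caps and to the category model of Biswas and Barman \cite{BB}. In these works the constraint is known in advance. We borrow from \cite{LLS} the use of agents with disjoint interests in lower bounds, and the idea of moving items from large bundles of an optimal allocation to agents with spare capacity. Our main task is to choose those items independently of $k$.

The closest model with an unknown bound is the robust matching problem of Hassin and Rubinstein \cite{HR}. They find a matching whose $k$ heaviest edges are within a factor $\sqrt2$ of the best matching with at most $k$ edges, for every $k$. Fujita et al.\ \cite{FKM} extended this to matroid intersection, and Matuschke et al.\ \cite{MSS} improved the factor to $\ln4$ by randomization. For randomized solutions of the analogous knapsack problem, Kobayashi and Takazawa \cite{KT} gave upper bounds of type $\log$ and lower bounds of type $\log/\log\log$. In this line of work, the unknown number bounds the \emph{total} size of the solution. We are not aware of earlier work on our version, in which it bounds each bundle, and Theorem~\ref{thm:log} shows that the constant guarantees for matchings do not carry over.

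Our proof of Lemma~\ref{lem:rr} adapts the round-robin charging argument of Amanatidis et al.\ \cite{ABLLR}. Their participants compete with the best solution still available at their first turn. Our participants are caps rather than agents, so they can share a first pick and compete with their full optima.

\section{Preliminaries}

An instance has a set $N=[n]$ of agents and a set $M$ of $m$ items, partitioned into nonempty categories $C_1,\dots,C_h$ of sizes $m_1,\dots,m_h$. Agent $i$ has a nonnegative additive utility function $u_i$ with $u_i(M)=1$. An allocation $\cA=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. We write $x^+=\max\{x,0\}$.

Let $\kmin_j=\lceil m_j/n\rceil$ and $K_j=m_j/\kmin_j$. An integer vector $\kappa=(k_1,\dots,k_h)$ of caps is \emph{feasible} if $\kmin_j\le k_j\le m_j$ for all $j$. The smallest and largest feasible vectors are denoted by $\klo$ and $\khi$. An allocation is \emph{$\kappa$-cardinal} if $|A_i\cap C_j|\le k_j$ for all $i,j$. When $h=1$, we drop the index $j$ and write $k$ for $\kappa$.

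Let $u_i^\kappa(S)$ be the utility of agent $i$ for $S$ when she keeps only her $k_j$ best items of $S\cap C_j$ for each $j$, or all of them if there are fewer. For \emph{any} allocation $\cA$, its utilitarian and egalitarian welfare under $\kappa$ are
\[
\USW_\kappa(\cA)=\sum_{i\in N}u_i^\kappa(A_i),\qquad \ESW_\kappa(\cA)=\min_{i\in N}u_i^\kappa(A_i).
\]
Let $W(\kappa)$ and $E(\kappa)$ be their respective maxima over all allocations, and let $\OPT=W(\khi)$. For feasible $\kappa$, forfeited items always fit into other bundles, so $W(\kappa)$ and $E(\kappa)$ are also the optima over $\kappa$-cardinal allocations. Averaging within each category gives
\begin{equation}\label{eq:scale}
u_i^{\kappa'}(S)\ge\min\Big\{1,\min_j\frac{k'_j}{k_j}\Big\}\cdot u_i^{\kappa}(S),
\end{equation}
and the same inequality follows for $\ESW$ and for $E$.

In the next two definitions, $n$ and $m_1,\dots,m_h$ are fixed, and suprema range over utility profiles.

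\begin{definition}
The \emph{utilitarian price of cardinality} \cite{LLS} is $\PoC(\kappa)=\sup\OPT/W(\kappa)$. An allocation $\cA$ is \emph{$c$-universal} if
\[
\USW_\kappa(\cA)\ge\frac{\OPT}{c\cdot\PoC(\kappa)}\qquad\text{for every feasible }\kappa.
\]
\end{definition}

\begin{definition}
The \emph{utilitarian} and \emph{egalitarian prices of obliviousness} are
\[
\sup\ \min_{\cA}\ \max_{\kappa\text{ feasible}}\frac{W(\kappa)}{\USW_\kappa(\cA)}
\qquad\text{and}\qquad
\sup\ \min_{\cA}\ \max_{\kappa\text{ feasible}}\frac{E(\kappa)}{\ESW_\kappa(\cA)},
\]
where $0/0=1$ and $x/0=\infty$ for $x>0$. The inner maximum is called the \emph{ratio} of $\cA$.
\end{definition}

The model also describes a cap that is raised step by step while no item is taken back. Trimming a fixed allocation gives a nested sequence of partial allocations that respect the successive caps. Conversely, any such sequence is dominated by the trimmings of its last member.

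\section{Single Category}

Here the feasible caps are $\kmin,\dots,m$. Note that $\frac12\min\{m,n\}\le K\le\min\{m,n\}$.

\subsection{Utilitarian Social Welfare}

We start with the first benchmark. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$.

\begin{theorem}\label{thm:golden}
Every single-category instance has a $\varphi$-universal allocation. For every $c<\varphi$, some single-category instance has no $c$-universal allocation.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:goldlow} gives the second statement, and Lemma~\ref{lem:goldup} gives the first.
\end{proof}

The lower bound uses the inequality
\begin{equation}\label{eq:lls}
\PoC(k)\le\tfrac12\big(1+\sqrt{1+m/k}\big),
\end{equation}
which follows from \cite[Theorem 1]{LLS} and is derived independently after Lemma~\ref{lem:trade}.

\begin{lemma}\label{lem:goldlow}
If every single-category instance has a $c$-universal allocation, then $c\ge\varphi$.
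\end{lemma}
\begin{proof}
Let $s$ be a large integer, $a=\lceil\varphi^2s\rceil$ and $n=m=sa$. Split the items into $s$ groups of size $a$. Agent $i\le s$ values each item of group $i$ at $1/a$, and the other agents value every item at $1/m$. Then $\OPT=s$. If $\cA$ gives a fraction $z$ of the items to the latter agents, then
\[
\USW_m(\cA)\le s(1-z)+1,\qquad \USW_1(\cA)\le s/a+z\le\varphi^{-2}+z.
\]
We have $\PoC(m)=1$, and $\PoC(1)\le(\varphi/2+o(1))s$ by \eqref{eq:lls}. So if $\cA$ is $c$-universal, then
\[
c\,(1-z+1/s)\ge1,\qquad c\,(\varphi^{-2}+z)\ge2/\varphi-o(1).
\]
Adding these and letting $s\to\infty$ gives $c\ge(1+2/\varphi)/(1+\varphi^{-2})=\varphi$.
\end{proof}

For the upper bound, we start from an optimal allocation and let each agent release part of her bundle to agents with spare capacity. A released item $g$ will earn a value $p(g)$ under every feasible cap, whereas a retained item may earn more but may be forfeited. The next lemma chooses the retained set for all caps at once. It uses the greedy solution of a fractional knapsack problem, and shows that one of its two roundings meets the required bound with no rounding error.

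\begin{lemma}\label{lem:bundle}
Let $u$ and $p$ be additive functions on a finite set $X$ with $0\le p(g)\le u(g)$ for all $g\in X$. Let $\beta\in(0,1)$, $\eta>0$, and $\Psi_k(x)=\min\{x,2\sqrt{\eta kx}\}$. There is a set $B\subseteq X$ such that, for every integer $k\ge1$,
\begin{equation}\label{eq:bundle}
u^k(B)-p(B)+\beta\big(p(X)+\eta|X|\big)\ge\Psi_k\big(\beta u(X)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $V=\beta u(X)$. If $V=0$, take $B=\emptyset$. Otherwise, give each item $g$ the cost $p(g)+\eta$, and sort the items by nonincreasing utility per unit cost. Let $Y$ be the longest prefix with $u(Y)<V$, let $b=|Y|$, and let $e$ be the next item. Choose $\theta\in(0,1]$ with $u(Y)+\theta u(e)=V$, and put $\nu=\eta(b+\theta)$. This fractional prefix holds a $\beta$ fraction of the total utility, so it holds at most a $\beta$ fraction of the total cost:
\[
p(Y)+\theta p(e)+\nu\le\beta\big(p(X)+\eta|X|\big).
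\]
Hence, for $B=Y$ and $B=Y\cup\{e\}$ respectively, the left side of \eqref{eq:bundle} is at least
\[
L_k^-=u^k(Y)+\theta p(e)+\nu,\qquad L_k^+=u^k(Y\cup\{e\})-(1-\theta)p(e)+\nu.
\]
Since $p(e)\le u(e)$, we have $L_k^+\ge V\ge\Psi_k(V)$ for all $k>b$. This settles the case $b=0$.

Assume $b\ge1$, and put
\[
w=u(Y)/b,\qquad d=u(e)-p(e)\ge0,\qquad\delta=(u(e)-w)^+.
\]
Then $V\le w(b+\theta)+\theta\delta$. The function $\Psi_k$ is nondecreasing and $1$-Lipschitz, because its slope is $1$ below $4\eta k$ and at most $1/2$ above. Therefore
\begin{equation}\label{eq:psi}
\Psi_k(V)\le2\sqrt{kw\nu}+\theta\delta.
\end{equation}

\textbf{Case 1:} $d\le w$ and $\theta d\le\nu$. Take $B=Y$. For $k>b$, we have $L_k^-=V-\theta d+\nu\ge V$. For $k\le b$, we have $u^k(Y)\ge kw$, and $d\le w$ implies $p(e)\ge\delta$. Thus $L_k^-\ge kw+\nu+\theta\delta$, which is at least $\Psi_k(V)$ by \eqref{eq:psi} and the AM-GM inequality.

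\textbf{Case 2:} $d>w$ or $\theta d>\nu$. Take $B=Y\cup\{e\}$. Only $k\le b$ remains to be checked. Here $u^k(B)\ge(k-1)w+\max\{w,u(e)\}=kw+\delta$ and $p(e)\le w+\delta-d$, so
\[
L_k^+\ge kw+\nu+\theta\delta-(1-\theta)(w-d).
\]
By \eqref{eq:psi}, it suffices to show that $(\sqrt{kw}-\sqrt\nu)^2\ge(1-\theta)(w-d)$. This is trivial if $d>w$. Otherwise $\nu<\theta d$, and the Cauchy--Schwarz inequality gives
\[
\sqrt\nu+\sqrt{(1-\theta)(w-d)}\le\sqrt{\theta d}+\sqrt{(1-\theta)(w-d)}\le\sqrt w\le\sqrt{kw}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trade}
For every single-category instance and every $\beta\in(0,1)$, there is an allocation $\cA$ such that, for every feasible $k$,
\[
\USW_k(\cA)\ge\gamma_k\cdot\OPT,\qquad\text{where }\gamma_k=\min\Big\{\beta,\;2\sqrt{(1-\beta)k/m}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\cA^*$ give each item to an agent who values it most. Say that agent $i$ has $v_i=(\kmin-|A_i^*|)^+$ \emph{vacancies}, and let $v=\sum_iv_i$. Since $n\kmin\ge m$,
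\begin{equation}\label{eq:vac}
v\ge\sum_{i\in N}(|A_i^*|-\kmin)^+.
\end{equation}
If $v=0$, then $\cA^*$ respects every feasible cap, and we are done. Otherwise, define $p(g)=\frac1v\sum_iv_iu_i(g)$. Then $p(M)=1$, and $p(g)\le u_i(g)$ for all $g\in A_i^*$.

Apply Lemma~\ref{lem:bundle} to each $A_i^*$, with $u=u_i$ and $\eta=\frac{1-\beta}{\beta m}$. Since $u_i(A_i^*)\le1$, we have $\Psi_k(\beta u_i(A_i^*))\ge\gamma_ku_i(A_i^*)$. We obtain sets $B_i\subseteq A_i^*$ such that, for all $k\ge\kmin$,
\begin{equation}\label{eq:agent}
u_i^k(B_i)-p(B_i)\ge\gamma_ku_i(A_i^*)-\beta p(A_i^*)-(1-\beta)\frac{|A_i^*|}{m}.
\end{equation}
While $|B_i|<\min\{\kmin,|A_i^*|\}$, add an item $g\in A_i^*\setminus B_i$ to $B_i$. For $k\ge\kmin$, this changes the left side of \eqref{eq:agent} by $u_i(g)-p(g)\ge0$, so \eqref{eq:agent} remains true.

Let $R=M\setminus\bigcup_iB_i$. By \eqref{eq:vac}, $|R|\le v$. A uniformly random injection from $R$ to the vacancies gives the recipients expected total utility $p(R)$. Fix an injection that gives at least this much, and let $A_i$ consist of $B_i$ and the items placed in the vacancies of agent $i$. An agent with a vacancy ends with at most $\kmin$ items, so she forfeits nothing. Summing \eqref{eq:agent} over all agents now yields
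\begin{align*}
\USW_k(\cA)\ge p(R)+\sum_iu_i^k(B_i)&=1+\sum_i\big(u_i^k(B_i)-p(B_i)\big)\\
&\ge1+\gamma_k\OPT-\beta-(1-\beta)=\gamma_k\OPT.\qedhere
\end{align*}
\end{proof}

For a given $k$, the two terms in $\gamma_k$ are equal when $\beta=2/(1+\sqrt{1+m/k})$, which proves \eqref{eq:lls}. To serve all caps, we choose $\beta$ differently.

\begin{lemma}\label{lem:goldup}
For $\beta=1/\varphi$, the allocation of Lemma~\ref{lem:trade} is $\varphi$-universal.
\end{lemma}
\begin{proof}
Here $\gamma_k=\varphi^{-1}\min\{1,2\sqrt{k/m}\}$. As $\PoC(k)\ge1$, it suffices to show that $\PoC(k)\ge\frac12\sqrt{m/k}$ when $m>4k$. We use a variant of the instance in \cite[Lemma 1]{LLS}. Let $s=\lceil\sqrt{m/k}\rceil-1$, so that $s^2k<m$ and $s<n$. Agents $1,\dots,s$ spread their utility evenly over disjoint sets of $sk$ items each, and all other agents value only one further item. Then $\OPT=s+1\ge\sqrt{m/k}$ and $W(k)\le2$.
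\end{proof}

We turn to the second benchmark.

\begin{theorem}\label{thm:log}
In the single-category case, the utilitarian price of obliviousness is at most $T-1+K^{1/T}$ for every integer $T\ge1$. As $K\to\infty$, it equals
\[
(1+o(1))\frac{\ln K}{\ln\ln K}.
\]
\end{theorem}
\begin{proof}
Let $L=\ln K$. For the lower bound, apply Lemma~\ref{lem:loglow} below with $b=\lceil\ln L\rceil$ and $T=\lfloor L/\ln(b^3L)\rfloor$. For large $K$ we have $2\le T\le L$, so $(b^3T)^T\le K$, and $T=(1-o(1))L/\ln L$.

For the upper bound, fix $T$ and let $D=K^{1/T}$. For $t\in[T]$, put $k_t=\lceil\kmin D^{t-1}\rceil$ and $\ell_t=\lfloor\kmin D^t\rfloor\le Dk_t$. Let $\cO^t$ be an optimal $\ell_t$-cardinal allocation, and let $\cA$ be given by Lemma~\ref{lem:rr} below. Every feasible $k$ satisfies $k_t\le k\le\ell_t$ for some $t$, and then
\[
\USW_k(\cA)\ge\USW_{k_t}(\cA)\ge\frac{W(\ell_t)}{T-1+D}\ge\frac{W(k)}{T-1+D}.
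\]
The choice $T=\lceil L/(\ln L-2\ln\ln L)\rceil$ gives $D\le L/(\ln L)^2$, and so $T-1+D=(1+o(1))L/\ln L$.
\end{proof}

In the lower bound, the same items are wanted by $T$ types of agents. Types with higher values have fewer members, so each type is the best recipient under a different cap.

\begin{lemma}\label{lem:loglow}
Let $b,T\ge2$ be integers with $(b^3T)^T\le K$. There are a utility profile and feasible caps $k_1,\dots,k_T$ such that every allocation $\cA$ satisfies $W(k_t)\ge\frac{b-1}{b+2}\,T\cdot\USW_{k_t}(\cA)$ for some $t$.
\end{lemma}
\begin{proof}
Let $D=b^2T$, $k_t=\kmin D^{t-1}$ and $q=k_T$. Form $b^T$ disjoint blocks of $q$ items, and fix one further item $g_0$. For each block and each $t\in[T]$, there are $q/k_t$ agents of \emph{type $t$}. They value each item of their block at $b^{t-T}/q$ and put their remaining utility on $g_0$. Any other agents value only $g_0$. The construction needs at most $2b^TD^{T-1}\le(bD)^T\le K\le n$ agents, and $b^Tq+1\le\kmin(bD)^T\le m$ items.

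Dividing each block evenly among its agents of type $t$ shows that $W(k_t)\ge b^t$. Let $z_s$ be the fraction of the block items that $\cA$ gives to agents of type $s$. Under the cap $k_t$, these agents obtain at most $z_sb^s$ from block items. They also obtain at most $b^sD^{t-s}$ from them, because each of the $b^Tq/k_s$ agents keeps at most $k_t$ items. The item $g_0$ contributes at most $1$. Hence
\[
\frac{\USW_{k_t}(\cA)}{W(k_t)}\le b^{-t}+\sum_{s\le t}z_sb^{s-t}+\sum_{s>t}(bT)^{t-s}.
\]
Since $\sum_sz_s\le1$, the sum of the right sides over $t\in[T]$ is at most $\frac1{b-1}+\frac b{b-1}+\frac T{bT-1}\le\frac{b+2}{b-1}$. The claim follows by averaging.
\end{proof}

The upper bound merges $T$ allocations. A direct merge of one allocation per power of two would give only $O(\log K)$. The improvement comes from the fact that merging already thins out the bundles, so the losses from merging and from a smaller cap add rather than multiply.

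\begin{lemma}\label{lem:rr}
Consider a single category with possibly non-normalized utilities. Let $\cO^1,\dots,\cO^T$ be allocations, let $k_1,\dots,k_T$ be positive integers, and let $D\ge1$ satisfy $|O_i^t|\le Dk_t$ for all $i,t$. There is an allocation $\cA$ with
\[
\USW_{k_t}(\cA)\ge\frac{\sum_iu_i(O_i^t)}{T-1+D}\qquad\text{for every }t\in[T].
\]
\end{lemma}
\begin{proof}
View an allocation as a set of pairs $(i,g)$ of weight $w(i,g)=u_i(g)$, and call the indices $t$ \emph{levels}. Let $e^*$ be a heaviest pair in $\bigcup_t\cO^t$, and renumber the levels so that $e^*\in\cO^T$. We build sets $S^1,\dots,S^T$ of pairs. A pair $(i,g)\in\cO^t$ is \emph{available} to level $t$ if $g$ occurs in none of these sets and $i$ occurs in fewer than $k_t$ pairs of $S^t$.
\begin{itemize}
\item Step 1: Set $S^t=\{e^*\}$ for every $t$.
\item Step 2: The levels take turns in the cyclic order $1,\dots,T$ until no pair is available. On its turn, level $t$ adds to $S^t$ a heaviest pair available to it, if there is one.
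\item Step 3: Extend the partial allocation $\bigcup_tS^t$ arbitrarily to an allocation $\cA$.
\end{itemize}
Fix $t$. Clearly $\USW_{k_t}(\cA)\ge w(S^t)$. Note that an unavailable pair never becomes available again.

Call a pair in $\cO^t\setminus S^t$ \emph{lost} if it was available to $t$ until another level picked its item, or if its item is that of $e^*$. The second possibility concerns at most one pair, and none if $t=T$. Charge each lost pair to the latest member of $S^t$ at the time of the loss. This member is at least as heavy, since it is either $e^*$ or was picked while the lost pair was available. A member other than $e^*$ is charged only during the next $T-1$ turns. The pair $e^*$ is charged at most $t$ times if $t<T$, and at most $T-1$ times if $t=T$. So the lost pairs weigh at most $(T-1)w(S^t)$ in total.

Now fix an agent $i$. Let $Q_i$ be her pairs in $\cO^t$ that are not lost, and let $S_i$ be her pairs in $S^t$. A pair in $Q_i\setminus S_i$ became unavailable because $|S_i|$ reached $k_t$, so it is no heavier than any member of $S_i$. Thus either $Q_i\subseteq S_i$, or $|S_i|=k_t$ and, with $\mu$ the least weight in $S_i$,
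\[
w(Q_i)\le|Q_i|\,\mu+\sum_{e\in S_i}(w(e)-\mu)\le w(S_i)+(D-1)k_t\mu.
\]
In both cases $w(Q_i)\le Dw(S_i)$. Summing over $i$ and adding the lost pairs gives $w(\cO^t)\le(T-1+D)\,w(S^t)$.
\end{proof}

Suppose that the cap is known to lie in a given list of $T$ feasible values. Then Lemma~\ref{lem:rr} with $D=1$ gives the factor $T$, and Lemma~\ref{lem:loglow} with $b\to\infty$ shows that no smaller factor holds for all instances and lists. Also, Lemmas~\ref{lem:goldlow} and~\ref{lem:loglow} hold for the expected welfare of random allocations, because their estimates are linear in the fractions $z$ and $z_s$.

Both upper bounds are constructive.

\begin{proposition}
For a single category with rational utilities, we can find in polynomial time a $\varphi$-universal allocation and, for any $T\in[m]$, an allocation of utilitarian ratio at most $T-1+K^{1/T}$.
\end{proposition}
\begin{proof}
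The sets $B_i$ require only sorting, arithmetic and comparisons in $\mathbb Q(\sqrt5)$. The injection in Lemma~\ref{lem:trade} can be taken to be a maximum-weight bipartite matching. So can each $\cO^t$, after making $\ell_t$ copies of every agent as in \cite{LLS}. The procedure of Lemma~\ref{lem:rr} makes at most $m$ picks.
\end{proof}

\subsection{Egalitarian Social Welfare}

For $m\ge n$, Lam et al.\ \cite{LLS} showed that the egalitarian price of cardinality is $\max\{1,(m-n+1)/k\}$. Their upper bound trims a single optimal allocation, so the first benchmark is met with no extra loss. For the second, we obtain the square root of their price at the smallest cap.

\begin{theorem}\label{thm:egal}
In the single-category case with $m\ge n\ge3$, the egalitarian price of obliviousness is
\[
\sqrt{\frac{m-n+1}{\lceil m/n\rceil}}.
\]
\end{theorem}
\begin{proof}
Let $\ell=m-n+1\ge\kmin$ and $\Lambda=\ell/\kmin$. For the upper bound, we may assume $E(m)>0$. Then $E(\kmin)>0$ by \eqref{eq:scale}, and we put $x=E(m)/E(\kmin)$. An optimal $\kmin$-cardinal allocation has ratio at most $x$.

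An unconstrained optimal allocation $\cA^*$ has no empty bundle, so its bundles have at most $\ell$ items, and it is optimal for all $k\ge\ell$. For $\kmin\le k\le\ell$, \eqref{eq:scale} gives
\[
\ESW_k(\cA^*)\ge\frac k\ell E(m),\qquad E(k)\le\frac k{\kmin}E(\kmin).
\]
So $\cA^*$ has ratio at most $\max\{1,\Lambda/x\}$. One of the two allocations therefore has ratio at most $\sqrt\Lambda$.

For the lower bound, write $M=X\cup\{g_2,\dots,g_n\}$ with $|X|=\ell$, and fix $g'\in X$. Let $y=\sqrt{\kmin\ell}$ and $\varepsilon=1/(2\ell)$. The utilities are as follows:
\begin{itemize}
\item agent 1 values each item of $X$ at $\varepsilon$, and $g_2$ at $\varepsilon y$;
\item agent 2 values $g_2$ at $\varepsilon\ell$, and $g'$ at $\varepsilon y$;
\item both put their remaining utility on $g_n$, and each agent $i\ge3$ values only $g_i$.
\end{itemize}
Give $g_i$ to each agent $i\ge3$. Giving $X$ to agent 1 and $g_2$ to agent 2 shows that $E(m)\ge\varepsilon\ell$. Giving $g_2$ to agent 1 and $g'$ to agent 2 shows that $E(\kmin)\ge\varepsilon y$. Any allocation $\cA$ of finite ratio gives $g_n$ to agent $n$. If $g_2\in A_1$, then agent 2 shows that $\ESW_m(\cA)\le\varepsilon y$. Otherwise, agent 1 shows that $\ESW_{\kmin}(\cA)\le\varepsilon\kmin$. Either way, the ratio is at least $\ell/y=y/\kmin=\sqrt\Lambda$.
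\end{proof}

\section{Multiple Categories}

The allocation must now serve all feasible vectors $\kappa$, whose coordinates vary independently. We number the categories so that $K_1\ge\dots\ge K_h$.

\subsection{Utilitarian Social Welfare}

A constant factor still suffices for the first benchmark, and we can prove this without a formula for $\PoC(\kappa)$. The golden ratio, however, is no longer attainable.

\begin{theorem}\label{thm:multi}
Every instance has a $4$-universal allocation. For every $c<5/3$, some instance has no $c$-universal allocation.
\end{theorem}
\begin{proof}
Throughout, $\cA^*$ gives each item to an agent who values it most, and $A_{ij}^*=A_i^*\cap C_j$.

For the upper bound, consider the profile obtained by setting each $u_i$ to zero outside $A_i^*$ and then adding $1-u_i(A_i^*)$ to its value for one fixed item, the same for all agents. This profile is normalized. Its unconstrained optimum is at least $\OPT$, and its optimum under $\kappa$ is at most $\USW_\kappa(\cA^*)+1$. In the original profile, $W(\klo)\ge1$, since a uniformly random permutation of the bundles of a $\klo$-cardinal allocation has expected welfare $1$. Hence
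\begin{equation}\label{eq:compare}
\frac{\OPT}{\PoC(\kappa)}\le\USW_\kappa(\cA^*)+W(\klo).
\end{equation}

Let $\cO$ be an optimal $\klo$-cardinal allocation. Sort each nonempty $A_{ij}^*$ by nonincreasing $u_i$, and call its first item its \emph{leader}. Pair the second item with the third, the fourth with the fifth, and so on, adding a fictitious item at the end if necessary. From each pair, release one item chosen uniformly at random. Obtain $\cA$ from $\cA^*$ by giving every released real item to its owner in $\cO$.

In every outcome, the $t$-th best retained item of $A_{ij}^*$ is at least as good as its $(2t-1)$-th item, whenever the latter exists. Therefore $\USW_\kappa(\cA)\ge\frac12\USW_\kappa(\cA^*)$ for all $\kappa$.

Let $\lambda$ be the total value of the leaders in $\cA^*$, which is at least their total value in $\cO$. Under $\klo$, agent $i$ can keep all released items of $O_i\cap C_j$. She can also keep her leader in $C_j$ unless there are $\kmin_j$ such items, and this event has probability at most $1/2$. Thus
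\[
\mathbb E\big[\USW_{\klo}(\cA)\big]\ge\tfrac12\big(W(\klo)-\lambda\big)+\tfrac12\lambda=\tfrac12W(\klo).
\]
Fix an outcome with $\USW_{\klo}(\cA)\ge\frac12W(\klo)$. For every feasible $\kappa$, each term on the right of \eqref{eq:compare} is then at most $2\USW_\kappa(\cA)$, so $\cA$ is $4$-universal.

For the lower bound, let $r=2h+3$, and take $h$ categories of $r-1$ items each and $n=r(r-1)$ agents. Then $\klo=(1,\dots,1)$. We first show that $\PoC(\klo)\le r/3$. Take any profile, and put $\beta=3/r$ and $a_{ij}=|A_{ij}^*|$. Give every agent a fraction $(1-\beta)/n$ of every item. In addition, give agent $i$ a fraction $\min\{\beta,\frac{r-1}{ra_{ij}}\}$ of each item of $A_{ij}^*$. No item is overallocated, and each agent receives at most $\frac1r+\frac{r-1}r=1$ from each category. The bipartite matching polytope is integral and $u_i(A_{ij}^*)\le1$, so
\[
W(\klo)\ge1-\beta+\beta\,\OPT-\sum_{j\in[h]}\ \sum_{i:\,a_{ij}>0}\Big(\beta-\frac{r-1}{ra_{ij}}\Big)^+.
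\]
If an inner sum has $s$ positive terms, then by the AM-HM inequality and $\sum_ia_{ij}=r-1$ it is at most $(3s-s^2)/r$. As $s$ is an integer, this is at most $2/r$. Since $1-\beta=2h/r$, we get $W(\klo)\ge\beta\,\OPT$, as claimed.

Now let agent $j\le h$ spread her utility evenly over $C_j$, and let the other agents spread theirs evenly over $M$. Then $\OPT=h$. If $\cA$ gives a fraction $z$ of the items to the latter agents, then $\USW_{\khi}(\cA)\le h(1-z)+1$ and $\USW_{\klo}(\cA)\le\frac12+z$. A $c$-universal allocation therefore satisfies
\[
c\,(1-z+1/h)\ge1,\qquad c\,(1/2+z)\ge3h/r.
\]
Adding these and letting $h\to\infty$ gives $c\ge5/3$.
\end{proof}

For the second benchmark, only the category with the largest $K_j$ matters.

\begin{proposition}\label{prop:multi}
For any number of categories, the utilitarian price of obliviousness is at most $T-1+K_1^{1/T}$ for every integer $T\ge1$, and it equals $(1+o(1))\frac{\ln K_1}{\ln\ln K_1}$ as $K_1\to\infty$.
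\end{proposition}
\begin{proof}
Both $W(\kappa)$ and $\USW_\kappa(\cA)$ are sums of one term per category. The upper bound of Theorem~\ref{thm:log} does not use normalization, so it applies to each category separately. For the lower bound, place the instance of Lemma~\ref{lem:loglow} in $C_1$ and make all other items worthless.
\end{proof}

\subsection{Egalitarian Social Welfare}

Egalitarian welfare does not decompose over categories, and a second unknown cap can raise the price substantially.

\begin{theorem}\label{thm:multiegal}
For $h\ge2$, the egalitarian price of obliviousness is at most $\sqrt{K_1K_2}$. Equality holds if $n\ge3$ and $\sum_{j\ge3}m_j\ge n-1$.
\end{theorem}
\begin{proof}
For $j\in\{1,2\}$, obtain $\kappa^j$ from $\khi$ by lowering coordinate $j$ to $\kmin_j$. For the upper bound, we may assume $E(\khi)>0$, and we put $x=E(\khi)/E(\kappa^1)$. By \eqref{eq:scale}, an optimal $\kappa^1$-cardinal allocation has welfare at least $E(\kappa^1)/K_2$ under every feasible $\kappa$. So its ratio is at most $xK_2$.

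Next, consider an unconstrained optimal allocation $\cA^*$ and a feasible $\kappa$. If $k_1/m_1\ge1/K_2$, then $\ESW_\kappa(\cA^*)\ge E(\khi)/K_2$. Otherwise, \eqref{eq:scale} gives
\[
\ESW_\kappa(\cA^*)\ge\frac{k_1}{m_1}E(\khi),\qquad E(\kappa)\le\frac{k_1}{\kmin_1}E(\kappa^1).
\]
So $\cA^*$ has ratio at most $\max\{K_2,K_1/x\}$. Since $K_2\le K_1$, one of the two allocations has ratio at most $\sqrt{K_1K_2}$.

For the lower bound, choose distinct items $g_2,\dots,g_n$ outside $C_1\cup C_2$, and let $y=\sqrt{K_2/K_1}\le1$. The utilities are as follows:
\begin{itemize}
\item agent 1 spreads utility $1/2$ evenly over $C_1$, and values $g_2$ at $1/2$;
\item agent 2 spreads utility $y/2$ evenly over $C_2$, and values $g_2$ at $1/2$ and $g_n$ at $(1-y)/2$;
\item each agent $i\ge3$ values only $g_i$.
\end{itemize}
Give $g_i$ to each agent $i\ge3$. Giving $g_2$ to agent 1 and $C_2$ to agent 2 shows that $E(\kappa^1)\ge y/2$. Giving $C_1$ to agent 1 and $g_2$ to agent 2 shows that $E(\kappa^2)\ge1/2$. Any allocation $\cA$ of finite ratio gives $g_n$ to agent $n$. If $g_2\in A_1$, then $\ESW_{\kappa^2}(\cA)\le y/(2K_2)$. Otherwise, $\ESW_{\kappa^1}(\cA)\le1/(2K_1)$. The ratio is therefore at least $K_2/y=yK_1=\sqrt{K_1K_2}$.
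\end{proof}

\section{Discussion}

The cost of allocating before the cap is known depends strongly on the benchmark. With one category and utilitarian welfare, a decision maker who relies on the price of cardinality gives up only the golden ratio. One who compares against the best allocation in hindsight may give up a factor of about $\ln K/\ln\ln K$. For egalitarian welfare, the first comparison is free, while the second can cost a polynomial factor.

Some cases remain open. We have not determined the optimal constant in Theorem~\ref{thm:multi}, and our egalitarian bounds are not shown to be tight outside the stated parameter ranges, in particular for two agents. Our lower bounds also rely on forfeited items being left unused. It would be interesting to know how much can be recovered if these items may be reassigned once the cap is announced, while every agent keeps her best items as before.

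\end{document}
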